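# The Approximation Threshold of the Minimum Fractional Partial Cover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Slavík proved that, for unit costs, the greedy algorithm covers $u$ elements at a cost within a factor $\ln u-\Theta(\ln\ln u)$ of a *minimum fractional partial cover*. We determine how far this factor can be lowered when the output may itself be fractional. The answer is a constant $\alpha$, defined by a first-passage problem for increasing Lévy processes. Specifically,

(a) we prove that, for every fixed rational covering fraction $0<p<1$, it is NP-hard to approximate the minimum fractional partial cover within $\alpha-\varepsilon$, even with unit costs;

(b) we give a matching deterministic $(\alpha+\varepsilon)$-approximation for unit costs, and obtain the same ratio for general costs up to an additive term proportional to the largest cost;

(c) we show that $2.35<\alpha\le 2.56$.

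**Keywords:** Approximation Algorithms, Hardness of Approximation, Partial Cover, Fractional Cover.

# 1 Introduction

In the *minimum partial cover* problem we are given subsets of an $m$-element base set and a number $0<p\le1$, and we look for a cheapest subcollection covering $u=\lceil pm\rceil$ elements. To analyze the greedy algorithm with unit costs, Slavík ([15]) introduced *fractional $p$-covers*. These are weightings of the sets under which at least $u$ elements each receive total weight at least 1. Writing $c^*_{min}$ for the least cost of such a weighting, he showed that

$$\frac{c_{greedy}}{c^*_{min}}\le \ln u-\Theta(\ln\ln u). \tag{1}$$

For algorithms that output ordinary covers, little room remains in (1). The analysis of the greedy algorithm is tight ([16]), and the leading term is optimal unless P = NP ([5], [6], [10]).

Inequality (1) is also an approximation guarantee for $c^*_{min}$ itself, and here the situation is different. For $p=1$, as noted in [15], $c^*_{min}$ is the value of a linear program. For $p<1$ the feasible region is not convex, since one must decide which elements to give up. The problem is then a *covering linear program with violations*. Such programs are strongly NP-hard (Qiu, Ahmed, Dey and Wolsey [12]) and can be approximated within $m-u+1$ ([17]). Xie and Ahmed ([18]) ruled out constant factors for more general chance-constrained problems, but their bound does not apply to fractional $p$-covers.

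The closest algorithms are those of Inamdar and Varadarajan ([7]) and of Chekuri, Quanrud and Zhang ([4]). They solve a linear relaxation, scale it up to deal with the elements that it almost covers, and cover enough of the other elements integrally. Their results are stated for ordinary covers. If the first part is left fractional, the method of [4] gives the ratio

$$\frac{2e}{e-1}\approx3.16, \tag{2}$$

up to the cost of one set. We know of no better ratio for fractional $p$-covers, and of no explicit inapproximability factor.

### Our Results

We show that the best possible replacement for the right-hand side of (1) is the constant $\alpha$ of Definition 2 below.

Section 2 contains the lower bound. For unit costs and every fixed rational $0<p<1$, it is NP-hard to distinguish

$$c_{min}\le k\qquad\text{from}\qquad c^*_{min}>(\alpha-\varepsilon)k, \tag{3}$$

where $c_{min}\ge c^*_{min}$ is the cost of a minimum ordinary $p$-cover. Thus a cheap fractional solution is hard to find even when a cheap integral one exists. The main message of [15] is that the greedy guarantees for complete covers survive the passage to partial covers. For fractional covers, the same passage raises the best polynomial-time ratio from 1 to $\alpha$, unless P = NP.

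In Section 3 we round the linear relaxation by running an independent Lévy process for each set. This gives, for general costs, a fractional $p$-cover of cost at most

$$(\alpha+\varepsilon)\,c^*_{min}+O(\varepsilon^{-2})\,c_{max}, \tag{4}$$

where $c_{max}$ is the largest cost of a set. In Section 4 we remove the additive term for unit costs, the setting of (1). Hence (3) is tight.

In Section 5 we show that $2.35<\alpha\le2.56$, so (4) improves on (2). We do not know $\alpha$ in closed form. The proof that the two bounds meet does not need its exact value.

## Preliminaries

Let $\mathbf S=\{S_1,\dots,S_n\}$ be a cover of $U$ with positive costs $c_1,\dots,c_n$, and let $m=|U|$ and $u=\lceil pm\rceil$.

**Definition 1** *For weights $t\in\mathbf R_{\ge0}^n$, the load of $x\in U$ is $t(x)=\sum_{j:\,x\in S_j}t_j$, and the cost is $c(t)=\sum_jc_jt_j$. We say that $t$ covers $x$ if $t(x)\ge1$. It is a fractional $p$-cover if it covers at least $u$ points.*

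Minimum Fractional Partial Cover
**Instance:** A set $U$, a cover $\mathbf S$ with costs, and $0<p\le1$.
**Question:** Find a fractional $p$-cover of least cost $c^*_{min}$.

The standard linear relaxation gives credit for partly covered points:

$$c_{LP}=\min\Big\{c(z)\ \Big|\ z\ge0,\ \sum_{x\in U}\min(1,z(x))\ge u\Big\}\le c^*_{min}. \tag{5}$$

A *profile* is a finite Borel measure $\lambda$ on $[0,1]$. Its total mass is denoted by $|\lambda|$. It defines a nondecreasing process $(Z_y)_{y\ge0}$ with stationary independent increments (see [14]). The process starts at 0, has drift $\lambda(\{0\})$, and makes jumps of size $w\in(0,1]$ at rate $\lambda(dw)/w$. Thus, for $s\ge0$,

$$\mathbf E\,e^{-sZ_y}=\exp\Big(-y\int k_s\,d\lambda\Big),\qquad k_s(w)=\frac{1-e^{-sw}}{w},\quad k_s(0)=s. \tag{6}$$

In particular $\mathbf EZ_y=y|\lambda|$ and $\mathrm{Var}\,Z_y=y\int w\,d\lambda\le y|\lambda|$. We call $|\lambda|$ the *speed* of the process, and put $F_\lambda(y)=\Pr(Z_y\ge1)$.

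**Definition 2** *A number $a$ is admissible if there is a random profile $\lambda$, with $|\lambda|\le a$ always, such that*

$$\mathbf E_\lambda F_\lambda(y)\ge y\qquad\text{for all }0\le y\le1. \tag{7}$$

*The constant $\alpha$ is the infimum of the admissible numbers.*

To see the meaning of (7), replace each coordinate $z_j$ of a solution of (5) by an independent copy of $Z_{z_j}$. The expected cost is multiplied by the speed. A point of load $y$ is now covered with probability $F_\lambda(y)$, and (7) says that on average this is at least the credit it received in (5).

## 2 The Lower Bound

Below $\alpha$, a single distribution of loads defeats every profile. The following finite form of this fact is proved in the Appendix.

**Lemma 1** *Let $0<a<\alpha$. There are an integer $D\ge2$, a rational $\eta>0$, and a random variable $Y\in(0,1]$, taking finitely many rational values with rational probabilities, with the following property.*

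*Given $Y$, let $B_1,\dots,B_D$ be independent Bernoulli variables of mean $Y$. Let $W_1,\dots,W_D\ge0$ be i.i.d., independent of $(Y,B)$, with $\mathbf EW_i\le a/D$. Then*

$$\Pr\Big(\sum_{i=1}^DB_iW_i\ge1-\frac1D\Big)\le\mathbf EY-\eta. \tag{8}$$

We describe base sets by finite random experiments with rational probabilities. Each outcome is represented by a number of points proportional to its probability. We begin with an example that needs no complexity assumption.

**Example 1** Take $n\ge2D^2/\eta$ sets of unit cost. Draw $(Y,B)$ as in Lemma 1, and draw independent uniform indices $j_1,\dots,j_D\in\{1,\dots,n\}$. Put the outcome in $S_{j_i}$ for each $i$ with $B_i=1$. Let $u$ be the fraction $\mathbf EY-\eta/2$ of the points, duplicating points to make it an integer.

Set $z_j=1/D$ for all $j$. When the indices are distinct, the load is $\sum_iB_i/D$. So the average of $\min(1,z(x))$ is at least $\mathbf EY-D^2/n$, and $c_{LP}\le n/D$.

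On the other hand, let $c(t)\le an/D$. Lemma 1 with $W_i=t_{j_i}$ shows that $t$ covers at most the fraction $\mathbf EY-\eta$ of the points. Hence $c^*_{min}>an/D\ge a\,c_{LP}$. Points lying in no set can be deleted, keeping $u$ fixed. $\square$

To turn the example into a hardness result we use *label cover*. An instance is a bipartite graph $(A,V,E)$, regular on each side, with a map $\pi_e:\Lambda\to\Sigma$ for each edge. A labeling gives the vertices of $A$ labels in $\Lambda$ and the vertices of $V$ labels in $\Sigma$. It satisfies $e$ if $\pi_e$ maps the label of its end in $A$ to the label of its end in $V$. The *value* is the largest fraction of edges satisfied by a labeling. For every $\delta>0$ there are alphabets $\Lambda,\Sigma$ for which it is NP-hard to distinguish value 1 from value at most $\delta$ ([2], [13]; see [6] for regularity).

Lemma 1 needs a bound on the mean of $W_i$, so we must prevent a solution from concentrating its budget near a few vertices of $V$. We do this by grouping the vertices of $A$ into tuples, a use of samplers similar to Moshkovitz's fortification ([11]).

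Let $R=\lceil\delta^{-2}\rceil$ and $l=|A|^R$. There will be one set $S_{\tau,f}$ for each tuple $\tau\in A^R$ and each $f\in\Lambda^R$. A *link* is a triple $\omega=(\tau,r,e)$, where $1\le r\le R$ and $e$ is an edge at $\tau_r$. It *ends* at the endpoint of $e$ in $V$, and we put $\pi_\omega(f)=\pi_e(f_r)$. A uniform link has a uniform tuple and a uniform end.

Given weights $t_{\tau,f}$ and a number $L>0$, call $\tau$ *large* if $\sum_ft_{\tau,f}>L$. For a link $\omega$ with tuple $\tau$ and for $\sigma\in\Sigma$, define

$$X_\omega(\sigma)=\sum_{f:\,\pi_\omega(f)=\sigma}t_{\tau,f}$$

if $\tau$ is not large, and $X_\omega(\sigma)=0$ otherwise. Let $\mu_v(\sigma)$ be the average of $X_\omega(\sigma)$ over the links ending at $v$, and let $\mu_v=\sum_\sigma\mu_v(\sigma)\le L$. The next lemma is also proved in the Appendix.

**Lemma 2** *Suppose that the label cover instance has value at most $\delta$ and that the total weight is at most $Cl$. Put $\rho=(C+L)\delta$. Then, for uniform $v\in V$,*

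$$\mathbf E\max_\sigma\mu_v(\sigma)\le\rho\qquad\text{and}\qquad\mathbf E(\mu_v-C)_+\le\rho.$$

**Theorem 1** *Fix $\varepsilon>0$ and a rational $0<p<1$. Given a cover with unit costs and an integer $k$, it is NP-hard to distinguish $c_{min}\le k$ from $c^*_{min}>(\alpha-\varepsilon)k$.*

**Proof:** Choose positive numbers $C,a$ with $\alpha-\varepsilon<C<a<\alpha$, and take $D,\eta,Y$ from Lemma 1. Put $L=4DC/\eta$. Choose $\delta$ so small that $\rho=(C+L)\delta$ satisfies

$$D^5L\rho+\frac{\rho}{a-C}\le\frac\eta4. \tag{9}$$

Take a label cover instance for this $\delta$. By passing to disjoint copies, we may assume that $Cl\ge(\alpha-\varepsilon)(l+1)$.

The points are the outcomes of the following experiment, whose three parts are independent.

(i) Draw $(Y,B)$ as in Lemma 1.

(ii) Draw a uniform $v\in V$, and then independent uniform links $\omega_1,\dots,\omega_D$ ending at $v$.

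(iii) Draw a uniform function $h:\Sigma\to\{1,\dots,D\}$. This is the partition gadget of Feige ([6]).

The outcome belongs to $S_{\tau,f}$ if there is an $i$ such that $B_i=1$, the tuple of $\omega_i$ is $\tau$, and $h(\pi_{\omega_i}(f))=i$. All parameters are constants, so the number $M$ of points is polynomial. By duplicating points we arrange that $\eta M/2>Cl$. Let $u_0=M\,\mathbf EY$, which is the number of points with $B_1=1$.

*Value 1.* Take a labeling satisfying all edges, and let $g(v)$ be the label of $v$. For each $\tau$ choose the set $S_{\tau,f}$ in which $f$ lists the labels of $\tau$. These $l$ sets cover an outcome exactly when $B_{h(g(v))}=1$. Hence they cover $u_0$ points.

*Value at most $\delta$.* Let $t$ have total weight at most $Cl$. The probability that some $\omega_i$ has a large tuple is at most $DC/L=\eta/4$. Otherwise the load of the outcome is at most

$$\sum_iB_i\sum_\sigma X_i(\sigma)\,\mathbf 1[h(\sigma)=i],\qquad\text{where }X_i=X_{\omega_i}. \tag{10}$$

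We replace the indicators in (10) by independent ones. For each $\sigma$, let $i(\sigma)$ be the first index maximizing $X_i(\sigma)$. Put $\xi_{i,\sigma}=\mathbf 1[h(\sigma)=i]$ for $i=i(\sigma)$. For the other indices let $\xi_{i,\sigma}$ be a fresh Bernoulli variable of mean $1/D$. Conditionally on parts (i) and (ii), all the $\xi_{i,\sigma}$ are independent with mean $1/D$. Therefore, given $v$, the variables

$$W_i=\sum_\sigma X_i(\sigma)\,\xi_{i,\sigma}$$

are i.i.d., are independent of $(Y,B)$, and have mean $\mu_v/D$. By Lemma 2, $\Pr(\mu_v>a)\le\rho/(a-C)$. Applying Lemma 1 to the other vertices $v$ gives

$$\Pr\Big(\sum_iB_iW_i\ge1-\frac1D\Big)\le\mathbf EY-\eta+\frac\rho{a-C}. \tag{11}$$

The expression (10) equals $\sum_iB_iW_i+\Delta$, where $\Delta=\sum_\sigma\Delta_\sigma$ and

$$\Delta_\sigma=\sum_{i\ne i(\sigma)}B_iX_i(\sigma)\big(\mathbf 1[h(\sigma)=i]-\xi_{i,\sigma}\big).$$

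Conditionally on (i) and (ii), the $\Delta_\sigma$ are independent with mean zero. By the Cauchy–Schwarz inequality and the choice of $i(\sigma)$,

$$\Delta_\sigma^2\le D\sum_{i\ne i(\sigma)}X_i(\sigma)^2\le D\sum_{i<i'}X_i(\sigma)X_{i'}(\sigma).$$

The links are independent given $v$, so Lemma 2 yields

$$\mathbf E\Delta^2\le D^3\,\mathbf E\sum_\sigma\mu_v(\sigma)^2\le D^3L\rho.$$

Thus $\Pr(\Delta>1/D)\le D^5L\rho$. Adding this to (11) and to the probability of a large tuple, and using (9), we find that $t$ covers at most $u_0-\eta M/2$ points.

*The value of $p$.* Delete the points lying in no set. Add one set consisting of $q=\lceil pM/(1-p)\rceil$ new points. Now $pm\le q$. Then add new points, each in its own singleton set, until $\lceil pm\rceil=u_0+q$. Each addition raises $\lceil pm\rceil$ by at most 1, so this value is reached.

Put $k=l+1$. In the first case there is a $p$-cover with $k$ sets. In the second case, weights of total at most $Cl$ cover at most

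$$u_0-\eta M/2+q+Cl<u_0+q$$

points. Hence $c^*_{min}>Cl\ge(\alpha-\varepsilon)k$. $\square$

## 3 Fractional Covers with General Costs

We now show that the constant in Theorem 1 can be attained. Fix a rational $0<\varepsilon\le1/10$ and let $Q=\lceil3/\varepsilon^3\rceil$. Call the process of a profile *simple* if

- its drift is at least 1 and its speed is at most 3;
- its jump sizes are multiples of $Q^{-2}$;
- its drift and the rate of each jump size are multiples of $Q^{-3}$.

The number of simple processes depends only on $\varepsilon$. The following two lemmas (proved in the Appendix) show that these processes suffice.

**Lemma 3** *A random profile satisfying (7) has drift at least 1 almost surely.*

**Lemma 4** *There is a probability distribution on the simple processes of speed at most $\alpha+2\varepsilon$ under which*

$$\Pr(Z_y\ge1-\varepsilon)\ge(1-\varepsilon)y\qquad\text{for all }0\le y\le1.$$

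### Rounding Algorithm

**Step 1.** Scale the costs so that $c_{max}=1$, and round them up to multiples of $1/m$. Solve (5), and let $z$ be the optimal solution divided by $1-3\varepsilon$.

**Step 2.** Call $x$ *heavy* if $z(x)\ge1$, and *light* otherwise. Let $r$ be $u$ minus the number of heavy points. If $r\le0$, output $z$ and stop.

**Step 3.** For each simple process, of speed $a$ say, let $t_1,\dots,t_n$ be independent, with $t_j$ distributed as $Z_{z_j}$. Let $N$ count the light points with $t(x)\ge1-\varepsilon$, and let $G$ be the event

$$c(t)\le(a+\varepsilon)\,c(z)+\varepsilon^{-2}+3/\varepsilon.$$

By the method of conditional expectations, find a value of $t$ for which $N\mathbf 1_G>\mathbf E[N\mathbf 1_G]-1$.

**Step 4.** Among the vectors $t/(1-\varepsilon)$ so obtained, output the cheapest fractional $p$-cover.

The number $N$ need not be concentrated, and it is correlated with the cost. This is why Step 3 works with the product $N\mathbf 1_G$.

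**Theorem 2** *For fixed $\varepsilon$, the rounding algorithm runs in deterministic polynomial time and outputs a fractional $p$-cover of cost at most*

$$(\alpha+O(\varepsilon))\,c_{LP}+O(\varepsilon^{-2})\,c_{max}.$$

**Proof:** Program (5) has an optimal solution with at most $m$ nonzero coordinates, each at most 1. (Fix the credits of an optimal solution, and take a basic optimal solution of the resulting $m$ covering constraints.) So rounding the costs raises $c_{LP}$ by at most 1, and $c(z)\le(c_{LP}+1)/(1-3\varepsilon)$. This settles the case $r\le0$. Assume that $r\ge1$. A heavy point receives credit at most 1 in (5), hence

$$\sum_{x\text{ light}}(1-3\varepsilon)\,z(x)\ge r. \tag{12}$$

Fix a simple process of speed $a$ and a light point $x$, and put $y=z(x)$. The load $t(x)$ is distributed as $Z_y$, so $\Pr(t(x)>3/\varepsilon)\le\varepsilon y$ by Markov's inequality. The sets containing $x$ contribute at most $t(x)$ to $c(t)$.

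The contribution of the other sets is independent of $t(x)$. It has mean at most $a\,c(z)$ and variance at most $3c(z)$. Since $(\varepsilon c(z)+\varepsilon^{-2})^2\ge4c(z)/\varepsilon$, Chebyshev's inequality shows that it exceeds $(a+\varepsilon)c(z)+\varepsilon^{-2}$ with probability at most $\varepsilon$. Therefore

$$\Pr\big(t(x)\ge1-\varepsilon\text{ and }G\big)\ge(1-\varepsilon)\big(\Pr(Z_y\ge1-\varepsilon)-\varepsilon y\big).$$

Averaged over the distribution of Lemma 4, the right-hand side is at least $(1-\varepsilon)(1-2\varepsilon)y\ge(1-3\varepsilon)y$. By (12), some simple process of speed at most $\alpha+2\varepsilon$ has $\mathbf E[N\mathbf 1_G]\ge r$.

For this process Step 3 finds $t$ with $N\mathbf 1_G>r-1$. So $G$ holds and $N\ge r$. Since the drift is at least 1, we have $t\ge z$, and all heavy points remain covered. Thus $t/(1-\varepsilon)$ is a fractional $p$-cover, and $G$ gives the required bound on its cost.

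It remains to implement Step 3. After the deterministic drift is subtracted, the weights and loads are multiples of $Q^{-2}$, and the cost is a multiple of $1/(mQ^2)$. On $G$ all of them are polynomially bounded. Hence, with any of the $t_j$ fixed, the joint distribution of $t(x)$ and $c(t)$ on $G$ can be computed by convolution to any inverse polynomial accuracy. Fix the $t_j$ one at a time, each time choosing the best of the polynomially many relevant values. With error at most $1/(4n)$ in each conditional expectation, the total loss is at most $1/2$. $\square$

**Note:** Theorem 2 and Example 1 together show that, for unit costs, the worst-case ratio $c^*_{min}/c_{LP}$ among instances with $c^*_{min}\ge K$ tends to $\alpha$ as $K\to\infty$.

## 4 Fractional Covers with Unit Costs

Let all costs equal 1. The additive term in Theorem 2 then matters only when $c^*_{min}$ is bounded. We cannot settle this case by enumeration, because a fractional cover of bounded cost may use many sets.

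Random sampling, as in Althöfer [1] and Lipton and Young [9], gives a sparse solution, but it loses some of the covered points. We combine it with a linear program that minimizes total shortfall, of the kind used for chance constraints (see [8], [18]). At each stage, one of the two makes progress.

**Lemma 5** *Fix $K\ge1$ and $0<\varepsilon\le1/10$. Given a cover with unit costs and a number $l$ with $c^*_{min}\le l\le K$, one can find in deterministic polynomial time a fractional $p$-cover of cost at most $2l/(1-\varepsilon)$.*

**Proof:** Put $\theta=\varepsilon/5$ and $k=\lceil2K\varepsilon^{-2}\ln(1/\theta)\rceil$. Call a weight vector *sparse* if it is obtained by choosing $k$ sets, with repetition, and giving each choice weight $l/((1-\varepsilon)k)$. There are at most $n^k$ sparse vectors.

We maintain a vector $t$ of cost at most $l/(1-\varepsilon)$, starting with $t=0$. Let $H$ be the set of points it covers, and let $r=u-|H|$. If $r\le0$ we output $t$. Otherwise, for each sparse $s$, let $J$ be the set of points covered by $t$ or by $s$. If $|J|\ge u$ we output $t+s$. If not, we solve the linear program

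$$\min\Big\{\sum_{x\in J}(1-z(x))_+\ \Big|\ z\ge0,\ c(z)\le l\Big\} \tag{13}$$

and record $z/(1-\varepsilon)$. If no $s$ leads to an output, we replace $t$ by the recorded vector covering the most points, and repeat. It suffices to show that $r$ decreases.

Let $t^*$ be an optimal fractional $p$-cover, and let $O$ consist of exactly $u$ points covered by it. Draw $k$ sets independently with probabilities $t_j^*/c^*_{min}$. Each draw contains a given point of $O$ with probability at least $1/l$. By the Chernoff bound, the resulting sparse vector fails to cover that point with probability at most $e^{-\varepsilon^2k/(2l)}\le\theta$. So some sparse $s$ has

$$|O\setminus J|\le\theta\,|O\setminus H|.$$

Since $|J|<u$, we have $(1-\theta)|O\setminus H|\le|J|-|H|<r$, and so $|O\setminus J|\le2\theta r$. Since $|J|<|O|$, we also have $|J\setminus O|\le2\theta r$.

The choice $z=t^*$ now shows that (13) has value at most $2\theta r$. Hence the recorded vector covers all but at most $2\theta r/\varepsilon$ points of $J$. It therefore falls short of $u$ by at most

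$$2\theta r+2\theta r/\varepsilon\le4r/5.\qquad\square$$

**Theorem 3** *For unit costs and every fixed $\varepsilon>0$, Minimum Fractional Partial Cover has a deterministic polynomial-time $(\alpha+\varepsilon)$-approximation. Unless P = NP, it has no polynomial-time $(\alpha-\varepsilon)$-approximation for any fixed rational $0<p<1$.*

**Proof:** Run the rounding algorithm. Also run the algorithm of Lemma 5 with $K=2\varepsilon^{-3}$ for each $l=(1+\varepsilon)^i\le K$, $i\ge0$, abandoning a run if $r$ fails to decrease. Output the cheapest solution found.

If $c^*_{min}\ge\varepsilon^{-3}$, Theorem 2 gives the ratio $\alpha+O(\varepsilon)$. Otherwise, as $c^*_{min}\ge1$, one of the values $l$ lies between $c^*_{min}$ and $(1+\varepsilon)c^*_{min}$. The ratio is then $2+O(\varepsilon)$, and $\alpha>2$ by Theorem 4 below. Rescaling $\varepsilon$ proves the first statement. The second follows from Theorem 1. $\square$

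## 5 Estimates of the Threshold

A simple choice of profile already improves on (2).

**Example 2** Take drift 1. For $0<y<1$, let jumps of size at least $1-y$ occur at total rate $-\ln(1-y)/y$. One such jump before time $y$ forces $Z_y\ge1$, and it occurs with probability exactly $y$. So (7) holds, and

$$\alpha\le1+\int_0^1\frac{-\ln(1-y)}y\,dy=1+\frac{\pi^2}6<2.645.\qquad\square$$

The example makes no use of sums of several jumps, and these lower the bound further. In the other direction, (7) forces the process to reach level 1 in expected time at most $1/2$. It also forces jumps of size 1, which waste part of the speed by overshooting. The details are in the Appendix. Apart from Lemma 3, they use none of the results above.

**Theorem 4** $\;2.35<\alpha\le2.56.$

# Appendix

**Proof**[Lemma 1]: The set $\mathcal M$ of profiles with $|\lambda|\le a$ is compact and metrizable in the weak topology. So is the set $\mathcal P$ of probability distributions on $\mathcal M$. Since $k_s$ is continuous, (6) shows that the law of $Z_y$ depends continuously on $\lambda$. Hence $F_\lambda(y)$ is upper semicontinuous in $\lambda$, and $F_\Pi(y)=\int F_\lambda(y)\,d\Pi(\lambda)$ is upper semicontinuous in $\Pi\in\mathcal P$.

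Consider the closed sets $\{\Pi\mid F_\Pi(y)\ge y\}$ for rational $y\in(0,1]$. As $F_\Pi$ is nondecreasing, a common point would satisfy (7). There is none, since $a<\alpha$. By compactness, the sets for finitely many values $y_1,\dots,y_k$ already have empty intersection.

The set of vectors in $\mathbf R^k$ that are coordinatewise at most $(F_\Pi(y_i))_i$ for some $\Pi$ is convex and closed, and it omits $(y_i)_i$. Separate the two strictly. The normal vector is nonnegative, because the set is closed downwards. Normalize it to a probability vector and perturb it to a rational one. This defines $Y$ and a rational $\eta>0$ with

$$\mathbf E\,F_\lambda(Y)\le\mathbf EY-2\eta\qquad\text{for all }\lambda\in\mathcal M. \tag{14}$$

Suppose that for every $D$ some variable $W^{(D)}$ of mean at most $a/D$ violates (8). Truncating it at 1 does not change the event in (8). Then $\lambda_D(dw)=Dw\Pr(W^{(D)}\in dw)$ belongs to $\mathcal M$. Pass to a subsequence along which $\lambda_D\to\lambda$. Given $Y=y$, the Laplace transform of $\sum_iB_iW_i$ is

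$$\Big(1-\frac yD\int k_s\,d\lambda_D\Big)^D\longrightarrow\exp\Big(-y\int k_s\,d\lambda\Big).$$

So $\sum_iB_iW_i+1/D$ converges in distribution to $Z_y$. As $[1,\infty)$ is closed, the upper limit of the probabilities in (8) is at most $\mathbf EF_\lambda(Y)$. This contradicts (14). $\square$

**Proof**[Lemma 2]: Let $T(\tau)=\sum_ft_{\tau,f}$ if $\tau$ is not large, and $T(\tau)=0$ otherwise. For $\varphi:A\to[0,1]$, let $\bar\varphi(\tau)$ be the average of $\varphi$ over the coordinates of $\tau$. For uniform $\tau$ it has mean $\mathbf E\varphi$ and variance at most $1/R\le\delta^2$. Since $0\le T\le L$ and $\mathbf ET\le C$,

$$\mathbf E[T\bar\varphi]\le C\,\mathbf E\varphi+L\,\mathbf E|\bar\varphi-\mathbf E\varphi|\le C\,\mathbf E\varphi+L\delta. \tag{15}$$

Label each $v$ by a symbol $g(v)$ maximizing $\mu_v(\sigma)$. Let $\varphi(w)$ be the largest fraction of the edges at $w\in A$ that a single label of $w$ satisfies together with $g$. Then $\mathbf E\varphi\le\delta$. For each $\tau$ and $f$, at most the fraction $\bar\varphi(\tau)$ of the links $\omega$ with tuple $\tau$ have $\pi_\omega(f)$ equal to the label of their end. Hence $\mathbf E\,\mu_v(g(v))\le\mathbf E[T\bar\varphi]\le\rho$.

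Next let $V'=\{v\mid\mu_v>C\}$, and let $\varphi(w)$ be the fraction of the edges at $w$ that end in $V'$. Then $\mathbf E\varphi=\Pr(v\in V')$ and $\mathbf E[\mu_v\mathbf 1_{V'}]=\mathbf E[T\bar\varphi]$. So (15) gives $\mathbf E(\mu_v-C)_+\le L\delta\le\rho$. $\square$

**Proof**[Lemma 3]: By (7), $F_\lambda(1)=1$ almost surely. Suppose that $\lambda$ has drift $b<1$, and choose $w_0>0$ with $\lambda((0,w_0))<1-b$. Jumps of size at least $w_0$ have finite rate, so with positive probability none occurs by time 1. The smaller jumps are independent of these, and their sum has mean less than $1-b$. So this sum is less than $1-b$ with positive probability, and $F_\lambda(1)<1$. $\square$

**Proof**[Lemma 4]: Take a random profile satisfying (7) with $|\lambda|\le\alpha+\varepsilon$. By Example 2, $\alpha+2\varepsilon<3$. By Lemma 3, the drift is at least 1.

Replace the jumps smaller than $1/Q$ by their mean, which is added to the drift. Their sum up to time $y$ has variance at most $3y/Q\le\varepsilon^3y$. So the replacement lowers $Z_y$ by more than $\varepsilon$ with probability at most $\varepsilon y$.

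Now round the remaining jump sizes up to multiples of $Q^{-2}$. Then round the drift and the jump rates up to multiples of $Q^{-3}$. Under the natural coupling these changes only increase $Z_y$. They increase the speed by at most $3/Q+(Q^2+1)/Q^3\le\varepsilon$. The resulting random process is simple and satisfies $\Pr(Z_y\ge1-\varepsilon)\ge y-\varepsilon y$. $\square$

**Proof**[Theorem 4]: *Lower bound.* Take a random profile satisfying (7) with $|\lambda|\le a$, and put $\kappa=\lambda(\{1\})$. For fixed $\lambda$ and $k\ge2$, as $y\to0$,

$$F_\lambda(y)\le\mathbf EZ_y^k=y\int w^{k-1}d\lambda+O(y^2).$$

Letting $k\to\infty$ gives $\limsup_{y\to0}F_\lambda(y)/y\le\kappa$. Also $F_\lambda(y)/y\le a$ by Markov's inequality. Hence (7) and Fatou's lemma give

$$\mathbf E\kappa\ge1. \tag{16}$$

Fix $\lambda$ with drift $b\ge1$ (Lemma 3), and put $\beta=a-1-\kappa$. Then $\beta\ge(b-1)+\lambda((0,1))\ge0$. Define $\Phi(x)=0$ for $x\le0$ and

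$$\Phi(x)=x\int_0^1r^\beta e^{-\kappa x(1-r)}\,dr=x^{-\beta}e^{-\kappa x}\int_0^xs^\beta e^{\kappa s}\,ds\qquad(x>0).$$

The second formula gives $\Phi'+\kappa\Phi+\beta\Phi/x=1$. The first shows that $\Phi(x)/x$ is nonincreasing. Hence $\Phi'(x)\le\Phi(x)/x$, and $\Phi(x)-\Phi(x-w)\le w\,\Phi(x)/x$ for all $w>0$.

While $x=1-Z_y$ is positive, the expected rate of decrease of $\Phi(1-Z_y)$ is therefore

$$b\,\Phi'(x)+\kappa\Phi(x)+\int_{(0,1)}\frac{\Phi(x)-\Phi(x-w)}w\,\lambda(dw)\le\Phi'(x)+\kappa\Phi(x)+\beta\frac{\Phi(x)}x=1.$$

Let $T\le1$ be the first time at which $Z\ge1$. By Dynkin's formula,

$$\int_0^1(1-F_\lambda(y))\,dy=\mathbf ET\ge\Phi(1)=\int_0^1(1-y)^{a-1}\Big(\frac{e^{-y}}{1-y}\Big)^{\kappa}dy.$$

The last integrand is convex and nondecreasing in $\kappa$. Average over $\lambda$, using (7) on the left, and (16) with Jensen's inequality on the right. This gives

$$\frac12\ge\int_0^1(1-y)^{a-2}e^{-y}\,dy=\frac1e\sum_{k\ge0}\frac1{k!\,(k+a-1)}.$$

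The sum is continuous and decreasing in $a$. At $a=2.35$ its first five terms add up to more than $1.361$, while $e/2<1.360$. Hence $\alpha>2.35$.

*Upper bound.* Let $\lambda$ have an atom of mass $1.1$ at 0, an atom of mass 1 at 1, and density $0.46$ on $(0,1)$. Then $|\lambda|=2.56$, and $F_\lambda(y)=1$ for $y\ge1/1.1$. Let $0<y<1/1.1$, and put $z=1.1y<1$ and $s=0.46y<0.42$.

The sum of the jumps in $(0,1)$ up to time $y$ is distributed as the Dickman subordinator at time $s$. By [3, Theorem 1.1], its distribution function on $(0,1]$ is $x^se^{-\gamma s}/\Gamma(1+s)$, where $\gamma$ is Euler's constant. Hence

$$1-F_\lambda(y)=e^{-y}(1-z)^se^{-g(s)},$$

where

$$g(s)=\gamma s+\ln\Gamma(1+s)=\sum_{k\ge1}\Big(\frac sk-\ln\Big(1+\frac sk\Big)\Big)\ge\frac{\zeta(2)}2s^2-\frac{\zeta(3)}3s^3\ge0.65\,s^2.$$

In particular $g(s)/y\ge z/8$. Expanding the logarithms, we get

$$\frac1y\ln\frac{1-y}{1-F_\lambda(y)}\ge\frac z8+\sum_{k\ge1}d_kz^k,\qquad d_k=\frac{0.46}k-\frac{1.1^{-k}}{k+1}.$$

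For $k\ge9$ we have $1.1^{-k}<0.46$, so $d_k>0$. Direct evaluation shows that $d_1,d_7,d_8$ are positive, that $d_2,\dots,d_6$ are negative, and that $d_1+\dots+d_6>1.127-1.239=-0.112$. Since $z^k\le z$, the right-hand side is at least $(0.125-0.112)z>0$. Thus $F_\lambda(y)\ge y$, and $2.56$ is admissible. $\square$
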